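\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Rates of convergence for longest common subsequences\\
of dependent words in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let two words over a finite alphabet be emitted jointly by a finite, irreducible,
aperiodic, time homogeneous Markov chain. Let $LC_n$ be the length of a longest
common subsequence of their first $n$ letters, and let
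$\gamma^*=\lim \E[LC_n]/n$. With no assumption of symmetry or of weak dependence
between the words, we prove that $\E[LC_n]/n=\gamma^*+O(n^{-1/3})$. In the
stationary model, the error becomes $O(n^{-1/2})$ when one word is given the best
deterministic shift of size at most $2n$. Without a shift, the error is
$O(n^{-1/2})$ if the $\beta$-mixing coefficient between the words is less than
one, and it is $O(n^{-1})$ if $\gamma^*$ exceeds the limit for independent words
with the same marginal laws. Each of the last three rates is optimal over the
class of models to which it applies.

\medskip
\noindent\emph{Keywords:} Longest common subsequences; rate of convergence;
hidden Markov model; Monge inequality; chaining.

\noindent\emph{Mathematics Subject Classification:} 60C05, 05A05; 60J10, 60K35.
\end{abstract}

\section{Introduction}

A standard way to compare two words is to ask how many of their letters can be
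matched in order. For words $x$ and $y$ over a finite alphabet $\mathcal A$, let
$LCS(x;y)$ be the greatest length of a word that can be obtained from each of
them by deleting letters. For random sequences $X$ and $Y$, put
\[
LC_n=LCS(X_1,\dots,X_n;Y_1,\dots,Y_n).
\]
The study of $\gamma^*=\lim\E[LC_n]/n$ goes back to Chv\'atal and
Sankoff~\cite{CS}. For two independent iid sequences with the same law,
Alexander~\cite{A} showed that
\begin{equation}\label{eq:alex}
\gamma^*-C\sqrt{\frac{\ln n}{n}}\le\frac{\E[LC_n]}{n}\le\gamma^* .
\end{equation}
Other proofs, and an extension to more general scores, are due to Rhee~\cite{R}
and to Lember, Matzinger and Torres~\cite{LMT}.

Sequences are usually compared because they may be related, so it is natural to
let $X$ and $Y$ depend on each other. Houdr\'e and Kerchev~\cite{HK} considered
pairs $(X_i,Y_i)$ emitted by one finite, irreducible, aperiodic hidden chain.
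Their Theorem~3.1 assumes that every emission law is symmetric in the two
letters. For a stationary chain, its lower bound reads
\begin{equation}\label{eq:HK}
\frac{\E[LC_n]}{n}\ge\gamma^*-2\beta^*-C\sqrt{\frac{\ln n}{n}}-\frac2n,
\end{equation}
where $\beta^*\in[0,1]$ is the $\beta$-mixing coefficient between the whole
sequences $X$ and $Y$. Other initial distributions add an error of order
$n^{-1/2}$ to both the lower and the upper bound. Khalifa~\cite{K} recently
adapted their argument to weighted edit distances between two independent
sequences with the same law, again with the rate $\sqrt{\ln n/n}$. The term
$2\beta^*$ does not decay with $n$. In fact, as shown below, $\beta^*=1$ whenever
the stationary words are dependent, and then \eqref{eq:HK} gives no information.

The main result of this paper, Theorem~\ref{thm:main}, removes both $\beta^*$ and
the symmetry assumption. For every finite, irreducible, aperiodic hidden chain,
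the error is $O(n^{-1/3})$. For the stationary chain it is $O(n^{-1/2})$, with no
logarithm, after the best deterministic shift of one word. No shift is needed for
this rate when $\beta^*<1$, which covers every case where \eqref{eq:HK} is
informative. When the dependence strictly increases the limit, the error is
$O(n^{-1})$. We do not know whether the unshifted rate $n^{-1/2}$ holds in all
these models; see Remark~\ref{rem:final}.

The difficulty is that the law of a dependent pair changes when only one word is
shifted. In~\cite{HK} this is handled by coupling with independent words, which
is the source of $\beta^*$. We use instead the classical Monge inequality for
alignment scores (see Tiskin~\cite{Ti}), together with a chaining argument in the
spirit of Dudley~\cite{Du}. The partitions used for chaining are built from the
law of the optimal alignment itself. Multiscale bounds on the gap between a mean
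and its linear limit also appear in rotationally invariant first passage
percolation, for example in~\cite{AB}, but those models have the translation
invariance that is missing here.

Section~\ref{s:mean} sets up the model and the limits. Section~\ref{s:rate}
contains the main theorem and its proof. Three auxiliary lemmas are proved in the
Appendix.

\emph{Throughout, $K$ denotes an absolute constant, while $C$ and $c$ denote
positive constants depending only on the transition and emission probabilities.
Their values may change from line to line. Intervals are intervals of integers,
and $X_I=(X_i)_{i\in I}$.}

\section{Mean convergence}\label{s:mean}

Let $Z$ be a time homogeneous, irreducible, aperiodic Markov chain on a finite
set. Given $Z$, the pairs $(X_i,Y_i)\in\mathcal A^2$ are independent, and the law
of $(X_i,Y_i)$ is a fixed function of $Z_i$. Then $W_i=(Z_i,X_i,Y_i)$ is an
irreducible aperiodic chain on the set of triples with positive emission
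probability. We use three laws:
\begin{itemize}
\item under $\PP_\mu$, the chain is indexed by $i\ge1$ and $Z_1$ has law $\mu$;
\item under $\PP$, the chain is stationary and indexed by $\Z$;
\item under $\PP^\circ$, the sequences $X$ and $Y$ are independent, and each has
the same law as under $\PP$.
\end{itemize}
The stationary mean at shift $s\in\Z$ is
\[
\ell_n(s)=\E\big[LCS(X_1,\dots,X_n;Y_{s+1},\dots,Y_{s+n})\big],
\]
so that $\ell_n(0)=\E[LC_n]$. The following is a quantitative form of
\cite[Proposition~2.1]{HK} and rests on the same coupling.

\begin{prop}\label{prop:mean}
The limits $\gamma^*=\lim\E[LC_n]/n$ and $\gamma^\circ=\lim\E^\circ[LC_n]/n$
exist and equal the corresponding suprema. For all $n\ge1$,
\begin{align}
\ell_n(s)&\le\gamma^*n &&\text{for every } s,\label{eq:shiftupper}\\
\big|\E_\mu[LC_n]-\E[LC_n]\big|&\le C &&\text{for every }\mu,\label{eq:initial}\\
\big|\ell_n(s)-\E^\circ[LC_n]\big|&\le C &&\text{for } |s|\ge2n.\label{eq:far}
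\end{align}
In particular, $\E_\mu[LC_n]/n\to\gamma^*$ and $\gamma^\circ\le\gamma^*$.
\end{prop}

\begin{proof}
The first assertion follows from superadditivity and Fekete's lemma.
Concatenating $k$ pairs of blocks of length $m$, each at shift $s$, gives
\begin{equation}\label{eq:concat}
\E[LC_{km+|s|}]\ge k\,\ell_m(s).
\end{equation}
Dividing by $k$ and letting $k\to\infty$ proves \eqref{eq:shiftupper}.

By Doeblin's coupling (see \cite{LPW}), there is $\alpha\in(0,1)$ such that two
copies of $W$ with arbitrary initial laws can be made to agree from a time $\tau$
on, where $\tau$ exceeds $k$ with probability at most $C\alpha^k$. Changing one
pair of letters changes $LC_n$ by at most $2$. The difference in
\eqref{eq:initial} is therefore at most twice the mean of $\tau$.

The same coupling and the Markov property show that, for intervals $I,I'$ at
distance at least $k\ge1$,
\begin{equation}\label{eq:mixing}
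d_{TV}\big(\PP((X_I,Y_{I'})\in\cdot\,),\ \PP^\circ((X_I,Y_{I'})\in\cdot\,)\big)
\le C\alpha^k .
\end{equation}
The law $\PP^\circ$ is invariant under a shift of $Y$ alone. Hence the difference
in \eqref{eq:far} is at most $Cn\alpha^n$, which is bounded.
\end{proof}

\section{Rate of convergence}\label{s:rate}

We first recall the coefficient in \eqref{eq:HK}.

\begin{defn}
Let $\beta(n)$ be the total variation distance between the law of
$(X_{(0,n]},Y_{(0,n]})$ under $\PP_\mu$ and the product of its two marginals.
This sequence is nondecreasing, and $\beta^*=\lim\beta(n)$.
\end{defn}

\begin{thm}\label{thm:main}
Let $(Z,(X,Y))$ be a hidden Markov model with a finite alphabet, where $Z$ is
finite, time homogeneous, irreducible and aperiodic. There is a constant $C$,
depending only on the transition and emission probabilities, such that the
following hold for all $n\ge1$ and every initial distribution $\mu$.
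\begin{enumerate}
\item[(i)] With no further assumption,
\[
\gamma^*-\frac{C}{n^{1/3}}\le\frac{\E_\mu[LC_n]}{n}\le\gamma^*+\frac Cn .
\]
\item[(ii)] With no further assumption, the stationary shifted means satisfy
\[
\gamma^*-\frac{C}{\sqrt n}\le\max_{|s|\le2n}\frac{\ell_n(s)}{n}\le\gamma^* .
\]
\item[(iii)] If $\beta^*<1$, then $X$ and $Y$ are independent under $\PP$, and
\[
\frac{\E_\mu[LC_n]}{n}\ge\gamma^*-\frac{C}{\sqrt n}.
\]
\item[(iv)] If $\gamma^*>\gamma^\circ$, then
\[
\frac{\E_\mu[LC_n]}{n}\ge\gamma^*-\frac{C}{n}.
\]
\end{enumerate}
\end{thm}

Most of the work goes into (ii), from which (i) and (iii) follow quickly. We work
under $\PP$ and use coordinates adapted to the diagonal. The point
$(i,j)\in\Z^2$ has \emph{time} $(i+j)/2$ and \emph{offset} $(j-i)/2$. For integer
times $u\le v$ and integer offsets $a,b$ with $|a-b|\le v-u$, set
\[
L_{u,v}(a,b)=LCS\big(X_{(u-a,\,v-b]};Y_{(u+a,\,v+b]}\big),\qquad
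g_m(a,b)=\E[L_{u,u+m}(a,b)].
\]
The two words contain $2(v-u)$ letters in all, so $0\le L_{u,v}(a,b)\le v-u$. By
stationarity, $g_m$ does not depend on $u$. It is defined on the band
$B_m=\{(a,b)\in\Z^2:|a-b|\le m\}$, and $g_m(a,a)=\ell_m(2a)$.

The next lemma collects standard properties of alignments. Part (b) is the Monge
inequality. A proof is given in the Appendix.

\begin{lem}\label{lem:align}
\begin{enumerate}
\item[(a)] Whenever the right-hand sides are defined,
\[
L_{t,v}(a,a'')\ge L_{t,u}(a,a')+L_{u,v}(a',a''),\qquad
g_{m+m'}(a,a'')\ge g_m(a,a')+g_{m'}(a',a'').
\]
\item[(b)] If $|a-b|<m$, then
$g_m(a,b)+g_m(a+1,b+1)\ge g_m(a,b+1)+g_m(a+1,b)$.
\item[(c)] From the two words defining $L_{t,t'}(a,b)$ one can construct offsets
$(\sigma_u)_{t\le u\le t'}$ and weights $w_u\in\{0,1\}$, $t<u\le t'$, with
$\sigma_t=a$, $\sigma_{t'}=b$ and $|\sigma_u-\sigma_{u-1}|\le1$, as follows.
Writing $w(u,v]=w_{u+1}+\dots+w_v$, we have $w(t,t']=L_{t,t'}(a,b)$ and
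\begin{equation}\label{eq:cut}
\big|L_{u,v}(\sigma_u,\sigma_v)-w(u,v]\big|\le2,\qquad t\le u\le v\le t'.
\end{equation}
We call $(\sigma,w)$ the optimal path for $L_{t,t'}(a,b)$.
\end{enumerate}
\end{lem}

As in \cite{HK}, concentration comes from Paulin's inequality
\cite[Corollary~2.10]{P}. Let $\tau(\epsilon)$ be the least $t\ge1$ such that any
two rows of the $t$-step transition matrix of $W$ are within total variation
distance $\epsilon$, and let
$\tau_{\min}=\inf_{0\le\epsilon<1}\tau(\epsilon)(2-\epsilon)^2/(1-\epsilon)^2$.
The inequality states that if $f$ is a function of finitely many coordinates and
$|f(z)-f(z')|\le\sum_ic_i\mathbf 1_{z_i\ne z'_i}$, then
\[
\PP\big(|f(W)-\E f(W)|\ge x\big)
\le2\exp\Big(-\frac{2x^2}{\tau_{\min}\sum_ic_i^2}\Big),\qquad x\ge0.
\]
Take deterministic times $u_0<\dots<u_k$ and offsets $a_0,\dots,a_k$ for which
$S=\sum_{l=1}^kL_{u_{l-1},u_l}(a_{l-1},a_l)$ is defined. Each letter occurs in at
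most one summand, so we can take $c_i\le2$ with $\sum_ic_i=2(u_k-u_0)$. With
$\kappa=2\tau_{\min}\ge1$, this gives
\begin{equation}\label{eq:conc}
\PP(|S-\E S|\ge x)\le2\exp\Big(-\frac{x^2}{\kappa(u_k-u_0)}\Big).
\end{equation}

We shall apply \eqref{eq:conc} to offsets that depend on the words. The price is
measured by the Shannon entropy $H$, through the following known estimates. Part
(a) is a selection bound of the kind studied by Russo and Zou~\cite{RZ}. Both
parts are proved in the Appendix.

\begin{lem}\label{lem:entropy}
\begin{enumerate}
\item[(a)] Let $(\eta_i)$ be a finite family of random variables with
$\PP(|\eta_i|\ge x)\le2e^{-x^2/v}$ for all $x\ge0$. For any random index $\xi$,
which may depend on the family,
$\E|\eta_\xi|\le\sqrt{3v(H(\xi)+\ln2)}$.
\item[(b)] An integer valued random variable $\zeta$ satisfies
$H(\zeta)\le1+\ln(3+2\E|\zeta|)$.
\end{enumerate}
\end{lem}

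To keep the entropy small, we group the offsets into intervals. The next
definition specifies which intervals may be used.

\begin{defn}
Let $\Lambda$ be a finite interval, and let $Q$ be a probability measure on
$\Lambda^2$ whose two marginals both equal $\nu$. For a nonempty interval
$I\subset\Lambda$, put
\[
Q^+(I)=Q(a<\min I,\ b>\max I),\qquad Q^-(I)=Q(b<\min I,\ a>\max I).
\]
Call $I$ \emph{narrow} for $Q$ if it is a singleton or if
$\min\{Q^+(I),Q^-(I)\}\ge\nu(I)$. For a partition $\cP$ of $\Lambda$ into
intervals, called cells, let $\cP(a)$ be the cell containing $a$, and let
\[
R_\cP=\sum_{I\in\cP:\ \nu(I)>0}\nu(I)\,\nu(\cdot\mid I)\otimes\nu(\cdot\mid I).
\]
\end{defn}

A nonempty subinterval of a narrow interval is narrow. The measure $R_\cP$ is
symmetric and has marginals $\nu$. The following lemma says that a move within a
narrow cell scores at least as well, on average, as a move with law $Q$. It also
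says that the cells can be chosen so that a move with law $Q$ crosses only a
bounded number of them on average.

\begin{lem}\label{lem:narrow}
Let $Q$ and $\nu$ be as above.
\begin{enumerate}
\item[(a)] If $Q$ is supported on $B_m$ and every cell of $\cP$ is narrow for
$Q$, then $R_\cP$ is supported on $B_m$ and
\[
\int g_m\,dQ\le\int g_m\,dR_\cP\le\int g_m(a,a)\,\nu(da).
\]
\item[(b)] There is a partition of $\Lambda$ into narrow intervals
$I_1<\dots<I_q$ such that, writing $\iota(a)=k$ for $a\in I_k$,
\[
\int|\iota(a)-\iota(b)|\,Q(da,db)\le8.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) A cell of positive mass is either a singleton or lies strictly between the
coordinates of a point of $B_m$. Hence $R=R_\cP$ is supported on $B_m$.

We now use the classical comparison of couplings with equal marginals (see
Tchen~\cite{Tc}). Put $\Phi(x,y)=(R-Q)(a\le x,\ b\le y)$. Since the marginals
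agree, $\Phi$ has finite support and
\[
\Phi(x,y)=(Q-R)(a\le x,\ b>y)=(Q-R)(a>x,\ b\le y).
\]
In particular, $\Phi(x,y)=0$ for $|x-y|\ge m$. Let $x\le y$. Then
$R(a\le x,\ b>y)$ vanishes unless one cell $I$ contains both $x$ and $y+1$. In
that case $I$ is not a singleton, and
\[
R(a\le x,\ b>y)\le\nu(I)\le Q^+(I)\le Q(a\le x,\ b>y).
\]
Thus $\Phi(x,y)\ge0$. The case $x\ge y$ is the same, with $Q^-$ in place of
$Q^+$. Extend $g_m$ by zero outside $B_m$ and sum by parts to obtain
\begin{multline*}
\int g_m\,d(R-Q)=\sum_{|x-y|<m}\Phi(x,y)\big[g_m(x,y)+g_m(x+1,y+1)\\
-g_m(x,y+1)-g_m(x+1,y)\big].
\end{multline*}
This is nonnegative by Lemma~\ref{lem:align}(b), which proves the first
inequality. The second is the first one applied to $R$, in place of $Q$, and to
the partition into singletons.

(b) For any interval $I$, equality of the marginals gives
\[
Q^+(I)\le Q(a<\min I\le b)=Q(b<\min I\le a)\le Q^-(I)+\nu(I).
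\]
Similarly $Q^-(I)\le Q^+(I)+\nu(I)$. So an interval that is not narrow satisfies
$Q^+(I)+Q^-(I)\le3\nu(I)$.

Choose a partition into narrow intervals with as few cells as possible. None of
the unions $I'_k=I_k\cup I_{k+1}$ is narrow. At least $|\iota(a)-\iota(b)|-2$ of
these unions lie strictly between $a$ and $b$. Therefore
\[
\int|\iota(a)-\iota(b)|\,dQ\le2+\sum_k\big(Q^+(I'_k)+Q^-(I'_k)\big)
\le2+3\sum_k\nu(I'_k)\le8.\qedhere
\]
\end{proof}

The central estimate transfers the mean score of a long block to all shorter
dyadic blocks, using one distribution of offsets for every scale.

\begin{prop}\label{prop:scales}
Let $N=2^J$ with $J\ge0$, let $a_0\in\Z$, and put $\lambda=g_N(a_0,a_0)/N$. There
is a finitely supported probability measure $\nu$ on $\Z$ such that
\[
\int g_{2^j}(a,a)\,\nu(da)\ge\lambda2^j-Ke_j,\qquad 0\le j\le J,
\]
where $e_j=\sqrt\kappa\,2^{j/2}(J-j+1)$.
\end{prop}

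\begin{proof}
Fix an absolute integer $r\ge3$ with $\sum_{d\ge r}(d+1)2^{-d/2}\le1/4$. Since
$e_{j-d}\le(d+1)2^{-d/2}e_j$, we have
\begin{equation}\label{eq:esum}
\sum_{0\le k\le j}e_k\le Ke_j,\qquad \sum_{0\le k\le j-r}e_k\le e_j/4 .
\end{equation}

\emph{Step 1: a stationary path.}
Take independent copies of the two-sided pair $(X,Y)$, indexed by $p\ge0$, and
write $L^{(p)}$ for scores computed in copy $p$. Concatenate the optimal paths
for $L^{(p)}_{pN,(p+1)N}(a_0,a_0)$, $p\ge0$. This defines $(\sigma_u)_{u\ge0}$
and $(w_u)_{u\ge1}$, made of iid pieces of duration $N$. The offsets stay in
$\Lambda=[a_0-N,a_0+N]$.

Let $T$ be uniform on $\{0,\dots,N-1\}$ and independent of all the copies. Then
$(\sigma_{T+u})_{u\ge0}$ is stationary, and
\begin{equation}\label{eq:meanw}
\E\,w(T,T+n]=\lambda n,\qquad n\ge0 .
\end{equation}
Let $\nu$ be the law of $\sigma_T$.

\emph{Step 2: nested partitions of small entropy.}
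For $r\le j\le J$, set
\[
D_j=2^{j-r+1}-1,\qquad n_j=2^j-2D_j,
\]
so that $2^{j-1}\le n_j\le2^j$. Let $Q_j$ be the law of
$(\sigma_T,\sigma_{T+n_j})$. It has marginals $\nu$ and is supported on
$B_{2^j}$. Let $\cG_j$ be a partition given by Lemma~\ref{lem:narrow}(b) for
$Q_j$. For $j<r$, let $\cG_j$ be the partition into singletons. We claim that
\begin{equation}\label{eq:entG}
H\big(\cG_j(\sigma_T)\mid T\big)\le K(J-j+1),\qquad 0\le j\le J.
\end{equation}

For $j<r$, this follows from $|\Lambda|=2^{J+1}+1$. For $j\ge r$, let $\iota$
number the cells of $\cG_j$ in order, and put $k=2^{J-j+1}$. By stationarity and
the triangle inequality, the variable
$\zeta=\iota(\sigma_{T+kn_j})-\iota(\sigma_T)$ satisfies $\E|\zeta|\le8k$. Since
$kn_j\ge N$, the variables $\sigma_T$ and $\sigma_{T+kn_j}$ are independent given
$T$. Hence
\[
H\big(\iota(\sigma_T)\mid T\big)
=H\big(\iota(\sigma_T)\mid T,\sigma_{T+kn_j}\big)\le H(\zeta)\le1+\ln(3+16k),
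\]
by Lemma~\ref{lem:entropy}(b). This proves \eqref{eq:entG}.

Let $\cP_j$ be the common refinement of $\cG_j,\dots,\cG_J$, and put
$\cP_{-1}=\cP_0$. These partitions are deterministic, and $\cP_{j-1}$ refines
$\cP_j$. The cells of $\cP_j$ are narrow for $Q_j$ if $j\ge r$, and are
singletons otherwise. The law of $\sigma_u$ is periodic in $u$ with period $N$.
So \eqref{eq:entG} and subadditivity of entropy give, for every fixed $u\ge0$,
\begin{equation}\label{eq:entP}
H\big(\cP_j(\sigma_{T+u})\mid T\big)\le K(J-j+1)^2,\qquad -1\le j\le J.
\end{equation}

For $0\le j\le J$, write $R_j=R_{\cP_j}$. This measure is supported on $B_{2^j}$,
and we define
\[
F_j=\lambda2^j-\int g_{2^j}\,dR_j .
\]
By the second inequality of Lemma~\ref{lem:narrow}(a), it suffices to prove that
$F_j\le Ke_j$.

\emph{Step 3: representatives of the cells.}
For $0\le k\le J$ and each $I\in\cP_k$ of positive mass, draw a representative
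$y_{k,I}$ with law $\nu(\cdot\mid I)$. The draws are independent of one another,
of $T$ and of the words. Put
\[
y_k(t)=y_{k,\cP_k(\sigma_t)},\qquad y_{-1}(t)=\sigma_t .
\]
Note that $y_0(t)=\sigma_t$ as well. Let $t=T+u$ with $u\ge0$ fixed. Given
$\cP_k(\sigma_t)=I$, the variables $y_k(t)$ and $y_{k-1}(t)$ are independent.
Both have law $\nu(\cdot\mid I)$, because $\cP_{k-1}$ refines $\cP_k$. Thus
\begin{equation}\label{eq:lawR}
\big(y_k(t),y_{k-1}(t)\big)\ \text{has law}\ R_k .
\end{equation}

We also record how Lemma~\ref{lem:entropy}(a) will be used. Suppose that $p$, $u$
and $m\le M$ are functions of $T$, with $M$ deterministic. Suppose that
$(a,b)\in B_m$ is determined by $T$, the representatives, and a finitely valued
function $\xi$ of $T$ and the path. Then
\begin{equation}\label{eq:select}
\E\big|L^{(p)}_{u,u+m}(a,b)-g_m(a,b)\big|
\le\sqrt{3\kappa M\big(H(\xi\mid T)+\ln2\big)} .
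\end{equation}
Indeed, conditioning on $T$ and the representatives does not change the law of
the words. Each possible value of $\xi$ then specifies a deterministic block, to
which \eqref{eq:conc} applies. Lemma~\ref{lem:entropy}(a) and Jensen's inequality
give \eqref{eq:select}.

\emph{Step 4: a recursion for $F_j$.}
Fix $r\le j\le J$, and write
\[
i=j-r,\quad D=D_j=\sum_{k=0}^i2^k,\quad t=T,\quad t'=T+n_j,\quad
x=y_i(t),\quad x'=y_i(t').
\]
Let $p=0$ if $t'\le N$ and $p=1$ otherwise; note that $t'<2N$. We join the offset
$x$ at time $t-D$ to the path at time $t$, passing through representatives of
finer and finer cells. In the same way, we join the path at time $t'$ to the
offset $x'$ at time $t'+D$. The scores of the links are, for $0\le k\le i$,
\begin{align*}
U_k&=L^{(0)}_{t-2^{k+1}+1,\ t-2^k+1}\big(y_k(t),y_{k-1}(t)\big),\\
V_k&=L^{(p)}_{t'+2^k-1,\ t'+2^{k+1}-1}\big(y_{k-1}(t'),y_k(t')\big).
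\end{align*}
Both have duration $2^k$, and they are well defined by \eqref{eq:lawR}. Apply
\eqref{eq:select} with $\xi=\cP_{k-1}(\sigma_t)$ for $U_k$ and with
$\xi=\cP_{k-1}(\sigma_{t'})$ for $V_k$. Together with \eqref{eq:entP},
\eqref{eq:lawR} and the symmetry of $R_k$, this yields
\begin{equation}\label{eq:links}
\min\{\E U_k,\E V_k\}\ge\lambda2^k-F_k-Ke_k .
\end{equation}

Now put
\[
S=\begin{cases}
L^{(0)}_{t-D,\,t'+D}(x,x'), & t'\le N,\\[2pt]
L^{(0)}_{t-D,\,N}(x,a_0)+L^{(1)}_{N,\,t'+D}(a_0,x'), & t'>N.
\end{cases}
\]
These scores are defined, since their endpoints are joined by the links and the
path. In both cases the total duration is $n_j+2D=2^j$. By
Lemma~\ref{lem:align}(a) and \eqref{eq:cut},
\[
S\ge\sum_{k=0}^i(U_k+V_k)+w(t,t']-4 .
\]
Take expectations and use \eqref{eq:meanw}, \eqref{eq:links}, \eqref{eq:esum} and
$e_j\ge1$. We obtain
\begin{equation}\label{eq:Slower}
\E S\ge\lambda2^j-2\sum_{k=0}^{j-r}F_k-Ke_j .
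\end{equation}

For an upper bound, apply \eqref{eq:select} to each of the at most two terms of
$S$, with $M=2^j$ and $\xi=(\cP_i(\sigma_t),\cP_i(\sigma_{t'}))$. An absent term
is regarded as a block of duration zero. As $r$ is absolute, \eqref{eq:entP}
gives $H(\xi\mid T)\le K(J-j+1)^2$. Using Lemma~\ref{lem:align}(a) for $g$ when
there are two terms, we get
\[
\E S\le\E\,g_{2^j}(x,x')+Ke_j .
\]
Let $Q'$ be the law of $(x,x')$. It is supported on $B_{2^j}$, and both its
marginals are $\nu$. Since $\cP_i$ refines $\cP_j$, the points $x$ and $x'$ lie
in the same cells of $\cP_j$ as $\sigma_t$ and $\sigma_{t'}$, respectively.
Therefore $(Q')^\pm(I)=Q_j^\pm(I)$ for every $I\in\cP_j$, and these cells are
narrow for $Q'$. Lemma~\ref{lem:narrow}(a) gives
\begin{equation}\label{eq:Supper}
\E S\le\int g_{2^j}\,dR_j+Ke_j=\lambda2^j-F_j+Ke_j .
\end{equation}

Comparing \eqref{eq:Slower} with \eqref{eq:Supper}, we find an absolute constant
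$K_1$ such that
\[
F_j\le2\sum_{k=0}^{j-r}F_k+K_1e_j,\qquad r\le j\le J.
\]
For $j<r$ we have $F_j\le2^j\le2^{r/2}e_j$. The second bound in \eqref{eq:esum}
and induction on $j$ now give $F_j\le\max\{2K_1,2^{r/2}\}\,e_j$ for all
$0\le j\le J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from \eqref{eq:shiftupper} and \eqref{eq:initial}. By
\eqref{eq:initial}, it is enough to prove the lower bounds under $\PP$.

\emph{Part (ii).}
Let $G_m=\sup_ag_m(a,a)$. Apply Proposition~\ref{prop:scales} with $j=J-1$ and
take the supremum over $a_0$. For every power of two $N\ge2$, this gives
\[
\frac{G_{N/2}}{N/2}\ge\frac{G_N}{N}-K\sqrt{\frac\kappa N}.
\]
The errors form a geometric series, and $G_N/N\ge\E[LC_N]/N\to\gamma^*$. Hence,
for every power of two $N$,
\begin{equation}\label{eq:dyadic}
G_N\ge\gamma^*N-K\sqrt{\kappa N}.
\end{equation}
For general $n$, choose $N=2^J$ with $n\le N<2n$, and let $n=\sum_{j\in E}2^j$ be
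the binary expansion of $n$. By Lemma~\ref{lem:align}(a),
Proposition~\ref{prop:scales} and \eqref{eq:esum}, for every $a_0$,
\[
G_n\ge\sum_{j\in E}\int g_{2^j}(a,a)\,\nu(da)
\ge\frac nN\,g_N(a_0,a_0)-K\sqrt{\kappa N}.
\]
Taking the supremum over $a_0$ and using \eqref{eq:dyadic}, we conclude that
\begin{equation}\label{eq:general}
\sup_{s\in\Z}\ell_n(s)\ge G_n\ge\gamma^*n-K\sqrt{\kappa n}.
\end{equation}
By \eqref{eq:far}, $\ell_n(s)\le\ell_n(2n)+C$ for $|s|\ge2n$. Restricting the
supremum to $|s|\le2n$ therefore loses at most a constant.

\emph{Part (i).}
Let $m=\lceil n^{2/3}\rceil$. By (ii), some $s$ with $|s|\le2m$ satisfies
$\ell_m(s)\ge\gamma^*m-C\sqrt m$. Let $k=\max\{\lfloor n/m\rfloor-2,0\}$. Then
$n-3m\le km\le n$, and $km+|s|\le n$ if $k\ge1$. By \eqref{eq:concat},
\[
\E[LC_n]\ge k\,\ell_m(s)\ge\gamma^*n-3m-\frac{Cn}{\sqrt m}
\ge\gamma^*n-Cn^{2/3}.
\]

\emph{Part (iii).}
Suppose that $X$ and $Y$ are dependent under $\PP$. By stationarity, some finite
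pattern of consecutive pairs of letters has different probabilities $q$ and
$q^\circ$ under $\PP$ and $\PP^\circ$. Under $\PP_\mu$, its frequency among the
first $n$ pairs tends to $q$ in probability, by the ergodic theorem for $W$.
Under the product of the two marginals of $\PP_\mu$, the words are read from two
independent copies of $W$. These copies together form an irreducible aperiodic
chain, so the frequency tends to $q^\circ$. It follows that $\beta(n)\to1$.

Thus $\beta^*<1$ forces independence under $\PP$. Then $\ell_n(s)=\E[LC_n]$ for
every $s$, and (ii) gives the result.

\emph{Part (iv).}
We show that the optimal path has bounded mean offset. The idea that an optimal
alignment of closely related words cannot avoid the related letters for long
comes from Lember, Matzinger and Vollmer~\cite{LMV}. The union bound over blocks
is of the kind used in \cite{LMT,HK}.

Put $\delta=(\gamma^*-\gamma^\circ)/6$, and fix $m$ so large that
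\[
g_m(0,0)\ge(\gamma^*-\delta)m,\qquad \delta m\ge2,\qquad
\ln(2m+1)\le\frac{\delta^2m}{2\kappa}.
\]
Define $g^\circ$ like $g$, but under $\PP^\circ$. It satisfies
Lemma~\ref{lem:align}(a), and $g^\circ_n(a,a)=\E^\circ[LC_n]\le\gamma^\circ n$
for all $a$ and $n$. By \eqref{eq:mixing}, there is an integer $\rho\ge1$ such
that
\[
g_m(a,b)\le g^\circ_m(a,b)+\delta m\qquad\text{for }(a,b)\in B_m,\ |a|\ge\rho .
\]

Let $N\ge1$ be arbitrary, and let $(\sigma,w)$ be the optimal path for
$L_{0,N}(0,0)=LC_N$. Call $[u,v]\subset[0,N]$ an \emph{excursion} if
$\sigma_u=\sigma_v\in\{-\rho,\rho\}$ and $|\sigma_t|\ge\rho$ for all $t\in[u,v]$.
We claim that
\begin{equation}\label{eq:exc}
\PP\big([u,v]\text{ is an excursion}\big)\le Ce^{-c(v-u)},
\end{equation}
uniformly in $N$, $u$ and $v$. We may assume that
$k=\lfloor(v-u)/m\rfloor\ge1$.

Consider the sequences $\mathbf a=(a_0,\dots,a_k)$ with
\[
|a_0|=\rho,\qquad |a_k-a_0|\le m,\qquad
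|a_l|\ge\rho\ \text{ and }\ |a_l-a_{l-1}|\le m\quad(1\le l\le k).
\]
There are at most $2(2m+1)^k$ of them. Let
$S(\mathbf a)=\sum_{l=1}^kL_{u+(l-1)m,\,u+lm}(a_{l-1},a_l)$. Closing the sequence
with one further move from $a_k$ to $a_0$ shows that
\[
\E S(\mathbf a)\le g^\circ_{(k+1)m}(a_0,a_0)+\delta km
\le(\gamma^\circ+\delta)km+m .
\]
Also $\E L_{u,u+km}(0,0)\ge(\gamma^*-\delta)km$. By \eqref{eq:conc}, outside an
event of probability at most $6\exp(-\delta^2km/(2\kappa))$,
\begin{equation}\label{eq:good}
\max_{\mathbf a}S(\mathbf a)\le(\gamma^\circ+2\delta)km+m,\qquad
L_{u,u+km}(0,0)\ge(\gamma^\circ+4\delta)km .
\end{equation}

Suppose that \eqref{eq:good} holds and that $[u,v]$ is an excursion. Then
$a_l=\sigma_{u+lm}$ is one of the sequences above, and \eqref{eq:cut} gives
\[
w(u,v]\le S(\mathbf a)+2k+m\le(\gamma^\circ+3\delta)km+2m .
\]
On the other hand, the words defining $L_{u,v}(\sigma_u,\sigma_v)$ contain all
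but at most $\rho$ letters of each of $X_{(u,v]}$ and $Y_{(u,v]}$. Hence
\[
w(u,v]\ge L_{u,v}(\sigma_u,\sigma_v)-2\ge L_{u,u+km}(0,0)-2\rho-2
\ge(\gamma^\circ+4\delta)km-2\rho-2 .
\]
These two bounds are incompatible once $\delta km>2m+2\rho+2$, which proves
\eqref{eq:exc}.

If $|\sigma_t|>\rho$, then there is an excursion $[u,v]$ with $u<t<v$, and
$|\sigma_t|\le\rho+v-u$. So, uniformly in $t$ and $N$,
\[
\E|\sigma_t|\le\rho+C\sum_{u<t<v}(v-u)e^{-c(v-u)}\le C .
\]
Take $N=n+n'$. By \eqref{eq:cut},
\[
LC_{n+n'}\le L_{0,n}(0,\sigma_n)+L_{n,N}(\sigma_n,0)+4
\le L_{0,n}(0,0)+L_{n,N}(0,0)+2|\sigma_n|+4 .
\]
Thus $\E[LC_{n+n'}]\le\E[LC_n]+\E[LC_{n'}]+C$ for all $n,n'\ge1$. Iterating gives
$\E[LC_{kn}]\le k(\E[LC_n]+C)$, and letting $k\to\infty$ gives
$\gamma^*n\le\E[LC_n]+C$.
\end{proof}

\begin{rem}\label{rem:final}
(i) The rates in parts (ii) and (iii) cannot be improved over the class of models
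considered. Let the pairs $(X_i,Y_i)$ be iid, with $X_i$ uniform on $\{0,1\}$ and
$Y_i$ uniform on $\{0,2\}$. Let $q$ be the probability that exactly one of
$X_1,Y_1$ is $0$, and suppose that $q>0$. If $M_n$ and $M'_n$ count the zeros in
the two words, then $LC_n=\min\{M_n,M'_n\}$. Hence $\gamma^*=\gamma^\circ=1/2$
and, by the central limit theorem,
\[
\gamma^*n-\E[LC_n]=\tfrac12\,\E|M_n-M'_n|\sim\sqrt{\frac{qn}{2\pi}} .
\]
When the words are independent, $q=1/2$, $\beta^*=0$, and $\ell_n(s)$ does not
depend on $s$. Corrections of order $\sqrt n$ also occur when a random word is
compared with a periodic one; see Bukh and Cox~\cite{BC}.

(ii) Let $X$ be iid uniform on $\{0,1\}$, and obtain $Y$ by flipping each letter
independently with probability $\epsilon\le0.17$. Then $\gamma^*\ge1-\epsilon$,
whereas $\gamma^\circ\le0.826280$ by Lueker~\cite{L}. Part (iv) gives
$\E[LC_n]=\gamma^*n+O(1)$, although $\beta^*=1$. The rate in part (iv) is also
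optimal. Indeed, take the same $X$ and $Y_i=X_{i+1}$, with hidden chain
$Z_i=(X_i,X_{i+1})$. Then $\gamma^*=1>\gamma^\circ$ and $\E[LC_n]=n-1+2^{-n}$.

(iii) The proof of \eqref{eq:general} uses only the joint stationarity of
$(X,Y)$ and the bound \eqref{eq:conc} for a single block. Every jointly
stationary pair that satisfies this bound with some $\kappa\ge1$ therefore obeys
\[
\sup_{s\in\Z}\frac{\ell_n(s)}n\le\gamma^*
\le\sup_{s\in\Z}\frac{\ell_n(s)}n+K\sqrt{\frac\kappa n},\qquad n\ge1,
\]
with $K$ absolute.

(iv) The unshifted rate is not determined here when the stationary words are
dependent and $\gamma^*=\gamma^\circ$. For such models, Theorem~\ref{thm:main}
gives $O(n^{-1/3})$, and the example in (i) with $q\ne1/2$ shows that the error
can have order $n^{-1/2}$. We do not know whether it is always $O(n^{-1/2})$.
\end{rem}

\appendix
\section{Appendix}

We first describe alignments as lattice paths. Give $\Z^2$ directed edges from
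$(i-1,j)$ and from $(i,j-1)$ to $(i,j)$, both of weight $0$. Add a diagonal edge
from $(i-1,j-1)$ to $(i,j)$, of weight $\mathbf 1_{X_i=Y_j}$. A diagonal edge of
weight one is called a \emph{match}.

\begin{lem}\label{lem:graph}
The score $L_{u,v}(a,b)$ is the largest weight of a directed path from the vertex
with time $u$ and offset $a$ to the vertex with time $v$ and offset $b$.
\end{lem}

\begin{proof}
The two vertices are $(u-a,u+a)$ and $(v-b,v+b)$. The matches on a directed path
between them increase strictly in both coordinates, so they form a common
subsequence of the two words. Conversely, the matches of any common subsequence
can be joined by horizontal and vertical edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
(a) Concatenate paths in Lemma~\ref{lem:graph} and take expectations.

(b) Between times $0$ and $m$, take a path of maximal weight from offset $a$ to
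offset $b+1$, and another from $a+1$ to $b$. Along each path, the offset is a
continuous function of time, so the paths meet. Distinct edges meet only at
vertices, so the paths share a vertex. Exchanging their parts after that vertex
gives paths from $a$ to $b$ and from $a+1$ to $b+1$ with the same total weight.
Now take expectations.

(c) Choose a path of maximal weight by a fixed rule depending only on the two
words. Replace each diagonal edge by a horizontal step followed by a vertical
step. The resulting staircase has exactly one vertex at each integer time $u$;
let $\sigma_u$ be its offset. Between times $u-1$ and $u$ it makes two steps, so
$|\sigma_u-\sigma_{u-1}|\le1$.

Let $w_u$ be the number of matches whose second step is one of these two steps.
Different matches occupy disjoint pairs of consecutive steps, so
$w_u\in\{0,1\}$. Clearly $w(t,t']=L_{t,t'}(a,b)$. Of the matches counted by
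$w(u,v]$, at most one begins before time $u$. Hence
$L_{u,v}(\sigma_u,\sigma_v)\ge w(u,v]-1$. Applying this to $[t,u]$ and $[v,t']$
and using (a), we get
\[
w(t,t']=L_{t,t'}(a,b)\ge\big(w(t,u]-1\big)+L_{u,v}(\sigma_u,\sigma_v)
+\big(w(v,t']-1\big).
\]
Thus $L_{u,v}(\sigma_u,\sigma_v)\le w(u,v]+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
(a) The tail bound gives
$\E e^{\eta_i^2/(3v)}\le1+\int_0^\infty2e^{x}e^{-3x}\,dx=2$. Put
$p_i=\PP(\xi=i)$. By Jensen's inequality,
\[
\frac{\E\eta_\xi^2}{3v}-H(\xi)=\E\ln\big(p_\xi e^{\eta_\xi^2/(3v)}\big)
\le\ln\sum_ip_i\,\E e^{\eta_i^2/(3v)}\le\ln2 .
\]
The Cauchy--Schwarz inequality completes the proof.

(b) Let $y=1+\E|\zeta|$ and $M=\sum_{k\in\Z}e^{-|k|/y}\le1+2y$. The relative
entropy of the law of $\zeta$ with respect to $(e^{-|k|/y}/M)_{k\in\Z}$ is
nonnegative. Hence $H(\zeta)\le\E|\zeta|/y+\ln M\le1+\ln(3+2\E|\zeta|)$.
\end{proof}

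\end{document}
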